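\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inte}{int}

\title{Stable Matching Is Asymptotically Serial Dictatorship:\\ A Single Index for the Learning Tasks of a Large Market}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learning tasks derived from a random stable matching are known to be continuous when the size of the market is fixed. We determine what these tasks become in a large market. Agents have features in $\R^d$ with an arbitrary density. Their preference functions are drawn, independently of their features, from an arbitrary distribution over non-satiated functions. We prove that, however much the agents disagree, each side acquires a scalar index, and every stable matching pairs agents of asymptotically equal index. Agents receive what serial dictatorship would give them if their index were their place in line. When favorites are unique, \textit{every} derived task converges to an explicit function of this one index. We bound the rate of sorting, bound its failure when preferences depend on features, and prove the same limit law for top trading cycles. For linear preferences, the index is the arrival time of a Gauss curvature flow, and one scalar-output network followed by univariate heads approximates the tasks of all large markets.
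\end{abstract}

\section{Introduction}\label{sec:intro}

Universal Approximation Theorems explain the success of neural networks only if real prediction problems are well behaved. \citet{durvasula} proposed to derive this good behavior from the process that generates the data. The central example in that work is stable matching. Each agent has a random feature vector and a random preference function over the features of the other side. If $X$ denotes a man's features and $L$ those of his partner, then $x\mapsto \E[f(L)\mid X=x]$ is continuous for every bounded $f$.

This guarantee concerns one target $f$ and one market size $n$. It leaves open whether the tasks grow more complicated with $n$, whether they depend on which stable matching is selected, and whether different tasks share any structure. \citet{durvasula} closes by asking for stronger regularity, for an explanation of low-dimensional structure in data, and for results on other marketplaces such as kidney exchange.

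In this paper, we solve the model in the large-market limit, for i.i.d.\ agents with non-satiated preferences. Let the women choose men by serial dictatorship, at times spread over $[0,1]$. A man with features $x$ turns out to be chosen at an asymptotically deterministic time $\tau(x)$. Define $\sigma(y)$ in the same way, with the men choosing. Our main result is that these two one-sided processes determine the two-sided market. In every stable matching, all but a vanishing fraction of the couples satisfy
\[\tau(x)\approx\sigma(y),\]
and a man with features $x$ obtains his favorite among the features $\{\sigma\ge\tau(x)\}$. If favorites are unique, then for every integrable $f$,
\begin{equation}\label{eq:intro}
\E[f(L)\mid X=x]\;\longrightarrow\;\E[f(Y)\mid \sigma(Y)=\tau(x)]
\end{equation}
in $L^1$, where $Y$ is the feature vector of a random woman. All derived tasks thus factor through the same scalar function. The agents need not agree about anything, and the distribution of preference functions may be infinite-dimensional.

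Two examples show what is at stake. In both, each agent draws a uniform unit vector $P\in\R^2$ and ranks partners by the inner product of their features with $P$. Any two candidates then split the opposite population exactly in half. In the first market, features are standard Gaussian. Our theorem gives $\tau(x)=\sigma(x)=e^{-|x|^2/2}$ and $L\to |X|\,P$, so the market sorts perfectly by norm. In the second market, features are uniform on the unit circle. Rotating all men's features and all women's preference vectors by a common angle changes no ranking and preserves the law of the market. Under deferred acceptance, $L$ is therefore independent of $X$ for every $n$, and there is no sorting at all. The difference is that on the circle each agent has an ideal partner, and these ideals fill the feature space. Non-satiation rules this out.

Section \ref{sec:prelims} sets up the model, and Section \ref{sec:related} discusses earlier work. Section \ref{sec:index} constructs the index. Section \ref{sec:sorting} proves the limit theorems and gives a rate of convergence. Section \ref{sec:apps} treats linear preferences, neural network approximation, idiosyncratic shocks, and top trading cycles.

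\section{Preliminaries}\label{sec:prelims}

Let $\C$ be the space of continuous functions $\R^d\to\R$ with locally uniform convergence. It is Polish, and evaluation is jointly continuous. Man $i$ has a type $(X_i,P_i)\in\R^d\times\C$ with law $m$, whose marginals are $\mu$ and $\alpha$. Woman $j$ has a type $(Y_j,Q_j)$ with law $m'$, whose marginals are $\nu$ and $\beta$. The types of different agents are independent. The $n$th market consists of the first $n$ agents on each side. A permutation $\pi$ is a \textit{stable matching} if no pair $(i,j)$ has both $P_i(Y_j)>P_i(Y_{\pi(i)})$ and $Q_j(X_i)>Q_j(X_{\pi^{-1}(j)})$. The set $\mathcal S_n$ of stable matchings is nonempty \citep{gs}.

\begin{definition}[Regularity]
Let $\mathcal E=\{\pm e_1,\dots,\pm e_d\}$. A function $q\in\C$ is non-satiated at $x$ if there are $e\in\mathcal E$ and $\ell>0$ such that $q(x+re)>q(x)$ for all $0<r\le\ell$. The pair $(\mu,\beta)$ is regular if $\mu$ has a Lebesgue density and $\beta$-almost every $q$ is non-satiated at every point of $\supp\mu$.
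\end{definition}

Differentiable functions without critical points are non-satiated, as are functions that are strictly monotone in one coordinate. \textit{We assume throughout that $(\mu,\beta)$ and $(\nu,\alpha)$ are regular.} We measure the dependence between an agent's own features and preferences in total variation:
\[\eta:=d_{TV}(m,\mu\otimes\alpha)+d_{TV}(m',\nu\otimes\beta).\]
The independence assumption of \citet{durvasula}, imposed on every agent, says that $\eta=0$.

\begin{definition}[Decisiveness]
The law $\alpha$ is decisive if, for every closed $K\subset\R^d$, $\alpha$-almost every $p$ has at most one maximizer on $K$.
\end{definition}

For example, let $P(y)=P_0(y)+\langle\xi,y\rangle$, where $\xi$ has a density conditionally on $P_0$. Every maximizer is a subgradient of the convex function $\xi\mapsto\sup_K P$, which has at most one subgradient at almost every point. Hence the law of $P$ is decisive. By scaling, so is the law of a linear function whose direction has a density on the sphere.

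A \textit{stable mechanism} is a measurable selection of $\pi\in\mathcal S_n$. It is \textit{anonymous} if it almost surely commutes with relabeling the agents. Deferred acceptance is anonymous, whichever side proposes. Given a mechanism, we write $L_i^n:=Y_{\pi(i)}$ and define the \textit{derived learning tasks}
\[g_{n,f}(x):=\E[f(L^n_1)\mid X_1=x].\]
When $\eta=0$, we use the version obtained by replacing $X_1$ with $x$.

We will use two standard facts about laws on Polish spaces. A sequence of couplings with weakly convergent marginals has a weakly convergent subsequence. Also, every point in the support of a weak limit of empirical laws is a limit of their atoms.

\section{Related Work}\label{sec:related}

Random markets with independent uniform preferences are well understood \citep{pittel,akl}. \citet{menzel} finds a limit law when features are combined with independent, unbounded pair-specific shocks. Without such shocks, the explicit descriptions that we know of assume some form of agreement. \citet{lee} proves assortative matching for a common value with bounded shocks. \citet{holzman} and \citet{wang} do so for rankings close to a common ranking. \citet{ers} use optimal transport to treat markets in which both partners receive the same utility. In our model, no common ranking or common utility is given. The linear case is a random version of the attribute model of \citet{bgr}, and we are not aware of an earlier limit theorem for it, even in the plane.

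\citet{al} prove uniqueness and convergence results for finitely many colleges and a continuum of students. \citet{gk} define stable matchings as joint laws on general type spaces and prove existence by weak limits. We use their notion. \citet{peski} derives partial differential equations for smooth stable matchings with multidimensional features and monotone preferences. Our limit is built from mutual favorites, which recalls the uniqueness condition of \citet{eeckhout}. The finite markets need not satisfy that condition, and its inductive proof has no first step in the continuum.

Our index comes from a version of the eating algorithm of \citet{bm} with a continuum of goods. For finitely many kinds of goods, \citet{ck} identify that algorithm with the limit of random serial dictatorship. For linear preferences with positive densities, the one-sided construction is, up to a change of time, the Gauss mass transport of \citet{bk}. They prove its existence, uniqueness and continuity, and relate it to Gauss curvature flow. \citet{kolesnikov} studies its regularity. Our contribution is to construct the index for general preferences and, above all, to prove that it governs stable matchings. \citet{cs} obtain a different curvature flow as the limit of convex hull peeling.

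Finally, empirical work often \textit{assumes} that everyone evaluates partners through a common index \citep{coq,da}. In our limit, the features of partners have equal indices and are independent given that index. This pattern in match data is therefore compatible with complete disagreement among the agents.

\section{An Index from Serial Dictatorship}\label{sec:index}

This section concerns only the men's features $\mu$ and the women's preferences $\beta$. Non-satiation enters through the following observation: even with unrestricted disagreement, almost no point of a closed set is anyone's favorite.

\begin{lemma}\label{lem:rare}
For every closed $K\subset\R^d$, there is a Lebesgue-null Borel set $Z_K$ with the following property. If $x$ maximizes some $q\in\C$ on $K$, and $q$ is non-satiated at $x$, then $x\in Z_K$.
\end{lemma}
\begin{proof}
Let $Z_K$ be the union, over $e\in\mathcal E$ and integers $k\ge1$, of the Borel sets
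\[\{x\in K\mid x+re\notin K\text{ for all }0<r\le 1/k\}.\]
Two points of one such set on a line parallel to $e$ are more than $1/k$ apart. By Fubini's theorem, each set is null.
\end{proof}

Taking $K=\{q=c\}\cap\supp\mu$ shows that ties have probability zero. We now describe serial dictatorship by the joint law of a chooser's time $t$, her preference $q$, and her choice $x$.

\begin{definition}[Serial Coupling]
A serial coupling of $(\mu,\beta)$ is a law $\gamma$ of a triple $(t,q,x)$ such that $t\sim U[0,1]$ and $q\sim\beta$ are independent, $x\sim\mu$, and
\[q(x)\ge q(x')\quad\text{whenever }(t,q,x),(t',q',x')\in\supp\gamma\text{ and }t<t'.\]
Its index $\tau(x)$ is the largest $t$ such that $(t,x)$ lies in the support of the $(t,x)$-marginal of $\gamma$, or $0$ if there is none. We write
\[K_t:=\{x\in\supp\mu\mid\tau(x)\ge t\},\qquad h(t,q):=\sup_{K_t}q .\]
\end{definition}

Thus $K_t$ is the set of features still available at time $t$, and a small index means high demand. The index is upper semicontinuous, so the sets $K_t$ are closed. The extended-real function $h$ is Borel, since each $\{h>c\}$ is the projection along $\R^d$ of an $F_\sigma$ set. As $h(\cdot,q)$ is nonincreasing, it has countably many jumps. Hence
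\begin{equation}\label{eq:nojump}
h(t+,q)=h(t,q)\quad\text{almost surely, whenever $t$ is uniform and independent of $q$.}
\end{equation}

\begin{proposition}\label{prop:serial}
A serial coupling exists, and every serial coupling $\gamma$ has these properties.
\begin{enumerate}
\item[(a)] There is a Lebesgue-null set $Z$ such that $q(x)<h(t,q)$ whenever $x\notin Z$, $t<\tau(x)$, and $q$ is non-satiated at $x$.
\item[(b)] Almost surely under $\gamma$, $t=\tau(x)$ and $q(x)=h(t,q)$. In particular, $\tau(X_1)\sim U[0,1]$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $Q_1,\dots,Q_n$ choose in turn their favorite remaining point among $X_1,\dots,X_n$, and let $\hat X_j$ be the $j$th choice. Consider the empirical law of $(j/n,Q_j,\hat X_j)$. Almost surely, its $(t,q)$-marginal converges to $U[0,1]\otimes\beta$ and its $x$-marginal converges to $\mu$. The defining inequality holds among its atoms, so any limit point is a serial coupling.

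For (a), let $Z$ be the union of the sets $Z_{K_r}$ over rational $r$. Choose a rational $r\in(t,\tau(x))$. Then $x$ lies in $K_r$ but does not maximize $q$ there, so $q(x)<h(r,q)\le h(t,q)$.

For (b), let $(t,q,x)\in\supp\gamma$. Then $t\le\tau(x)$, so $q(x)\le h(t,q)$. If $r>t$, every point of $K_r$ is a limit of choices in $\supp\gamma$ made at times greater than $t$. Therefore
\[h(r,q)\le q(x)\le h(t,q)\qquad\text{for all }r>t.\]
By (a), the first inequality almost surely excludes $t<\tau(x)$. Letting $r\downarrow t$ and using \eqref{eq:nojump} gives $q(x)=h(t,q)$.
\end{proof}

We next show that adding goods can only postpone the time at which a given good is taken. The counting argument is modeled on the decomposition lemma for finite markets \citep{rs}.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\mu_1$ be a probability measure with $\theta\mu_1\le\mu$, where $0<\theta\le1$. Let $\gamma_1$ and $\gamma$ be serial couplings of $(\mu_1,\beta)$ and $(\mu,\beta)$, with indices $\tau_1$ and $\tau$. Then $\theta\tau_1\le\tau$ everywhere. In particular, the index depends only on $(\mu,\beta)$.
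\end{lemma}
\begin{proof}
The pair $(\mu_1,\beta)$ is regular. Let $h_1$ be the function $h$ associated with $\gamma_1$. Fix $0<\lambda<\theta$, and put
\[S:=\{x\mid\tau(x)<\lambda\tau_1(x)\},\qquad T:=\{(s,q)\in[0,1]\times\C\mid h(\lambda s,q)<h_1(s,q)\}.\]
Write $|T|$ for the measure of $T$ under $U[0,1]\otimes\beta$. The following implications hold almost surely.

Draw $(s,q,x)\sim\gamma_1$. If $(s,q)\in T$, then $q(x)=h_1(s,q)>h(\lambda s,q)$. Thus $x\notin K_{\lambda s}$, and $\tau(x)<\lambda s=\lambda\tau_1(x)$. It follows that $|T|\le\mu_1(S)$.

Now draw $(t,q,x)\sim\gamma$. If $x\in S$, then $t/\lambda<\tau_1(x)$. Proposition \ref{prop:serial}(a) for $\gamma_1$ gives $h(t,q)=q(x)<h_1(t/\lambda,q)$, so $(t/\lambda,q)\in T$. It follows that $\mu(S)\le\lambda|T|$.

Together, these give $\theta\mu_1(S)\le\mu(S)\le\lambda\mu_1(S)$, so $\mu_1(S)=0$. Letting $\lambda\uparrow\theta$, we see that the closed set $\{(s,x)\mid\theta s\le\tau(x)\}$ has full measure under the $(s,x)$-marginal of $\gamma_1$. It therefore contains the support of that marginal, which is the claim.
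\end{proof}

From now on, $\gamma,\tau,K_t,h$ refer to $(\mu,\beta)$, and $\gamma',\sigma,K'_t,h'$ are the corresponding objects for $(\nu,\alpha)$. In the Gaussian example of Section \ref{sec:intro}, $x=\sqrt{2\log(1/t)}\,q$ defines a serial coupling, which gives the stated formula for $\tau$.

\section{Sorting and Single-Index Tasks}\label{sec:sorting}

We now return to the two-sided market, beginning with its possible limits.

\begin{definition}[Stable Coupling]
A stable coupling is a law $\Gamma$ of a couple $(x,p,y,q)$, with $(x,p)\sim m$ and $(y,q)\sim m'$, whose support contains no two points $(x_k,p_k,y_k,q_k)$, $k=1,2$, satisfying $p_1(y_2)>p_1(y_1)$ and $q_2(x_1)>q_2(x_2)$.
\end{definition}

The next proposition is the heart of the paper. Its proof introduces a random man to a random woman in such a way that each is the other's serial choice. Stability forbids both from preferring this introduction to their partners. On the other hand, when $\eta=0$ each of them prefers it with probability at least $1/2$. No slack remains, and a suitable weighting converts this into sorting.

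\begin{proposition}\label{prop:sort}
Every stable coupling $\Gamma$ satisfies $\E_\Gamma[(\tau(x)-\sigma(y))^2]\le2\eta$. If $\eta=0$, then $\Gamma$-almost surely $\sigma(y)=\tau(x)$ and $y$ maximizes $p$ on $K'_{\tau(x)}$.
\end{proposition}
\begin{proof}
Draw $(s,q,x)\sim\gamma$ and $(t,p,y)\sim\gamma'$ independently, so that $s=\tau(x)$ and $t=\sigma(y)$. The \textit{test man} $(x,p)$ has law $\mu\otimes\alpha$ and is independent of $t$. The \textit{test woman} $(y,q)$ has law $\nu\otimes\beta$ and is independent of $s$.

Using only the test man and fresh randomness, draw a couple $\omega_1=(x_1,p_1,y_1,q_1)\sim\Gamma$ whose man is maximally coupled with him. Likewise, using only the test woman and fresh randomness, draw $\omega_2=(x_2,p_2,y_2,q_2)\sim\Gamma$ whose woman is maximally coupled with her. Then $\omega_1$ is independent of $t$, $\omega_2$ is independent of $s$, and
\[M:=\one\{(x_1,p_1)\ne(x,p)\}+\one\{(y_2,q_2)\ne(y,q)\}\]
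has mean $\eta$. Define the events
\[A_1:=\{t<\sigma(y_1)\},\qquad A_2:=\{s<\tau(x_2)\}.\]
By Proposition \ref{prop:serial}, almost surely $p(y)=h'(t,p)>p(y_1)$ on $A_1$, and $q(x)=h(s,q)>q(x_2)$ on $A_2$. When $M=0$, stability prevents both events from occurring. Hence, almost surely,
\begin{equation}\label{eq:weighted}
(2-\tau(x_1)-t)\one_{A_1}+(2-s-\sigma(y_2))\one_{A_2}\le(2-s-t)+2M.
\end{equation}
Indeed, each weight on the left is at most $2$, and equals $2-s-t$ if the corresponding maximal coupling succeeds. With $\psi(u):=2u-\frac32u^2$, we have the identity
\begin{equation}\label{eq:identity}
\int_0^v(2-u-t)\,dt+\int_0^u(2-s-v)\,ds=(u-v)^2+\psi(u)+\psi(v).
\end{equation}
Under $\Gamma$, both indices are uniform, and $\int_0^1\psi=\frac12$. By the independence noted above, the left side of \eqref{eq:weighted} therefore has mean $\E_\Gamma[(\tau(x)-\sigma(y))^2]+1$. The right side has mean $1+2\eta$. This proves the inequality.

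Now let $\eta=0$, so that $M=0$ and $\sigma(y_1)=\tau(x_1)$ almost surely. Up to null sets, the event $\{p(y)>p(y_1)\}$ contains $A_1$ and is disjoint from $A_2$. Since $\Pr[A_1]=\Pr[A_2]=\frac12$, it equals $A_1$. Thus, almost surely,
\[t\ge\tau(x_1)\quad\Longrightarrow\quad h'(t,p_1)\le p_1(y_1).\]
As $t$ is independent of $\omega_1$, this gives $p_1(y_1)\ge h'(\tau(x_1)+,p_1)$. The variable $\tau(x_1)$ is uniform and independent of $p_1$, so \eqref{eq:nojump} yields $p_1(y_1)\ge h'(\tau(x_1),p_1)$. Since $y_1\in K'_{\tau(x_1)}$, it is a maximizer.
\end{proof}

For a matching $\pi$ of the $n$th market, define the \textit{sorting error}
\[D(\pi):=\frac1n\sum_{i=1}^n\big(\tau(X_i)-\sigma(Y_{\pi(i)})\big)^2 .\]

\begin{theorem}[Sorting]\label{thm:sort}
Almost surely, $\limsup_{n\to\infty}\max_{\pi\in\mathcal S_n}D(\pi)\le2\eta$. In particular, if preferences are independent of features, the sorting error vanishes uniformly over all stable matchings.
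\end{theorem}
\begin{proof}
Choose continuous $[0,1]$-valued functions with $\tau_k\to\tau$ in $L^1(\mu)$ and $\sigma_k\to\sigma$ in $L^1(\nu)$. Almost surely, the empirical type laws converge to $m$ and $m'$, and the strong law holds for every $|\tau_k-\tau|$ and $|\sigma_k-\sigma|$. Fix such a realization and any $\pi_n\in\mathcal S_n$.

Every subsequence has a further subsequence along which the empirical law of the couples converges to some $\Gamma$. Blocking is an open condition, so $\Gamma$ is a stable coupling. Replacing $(\tau,\sigma)$ by $(\tau_k,\sigma_k)$ changes $(\tau(x)-\sigma(y))^2$ by at most $2|\tau_k-\tau|(x)+2|\sigma_k-\sigma|(y)$. Letting $n\to\infty$ and then $k\to\infty$ shows that $D(\pi_n)\to\E_\Gamma[(\tau(x)-\sigma(y))^2]$ along this subsequence. Now apply Proposition \ref{prop:sort}.
\end{proof}

Suppose that $\alpha$ is decisive. The set of $(t,p)$ for which $p$ has two maximizers on $K'_t$ is analytic, and it is null by Fubini's theorem. By Proposition \ref{prop:serial}(b), the conditional law of $y$ given $(t,p)$ under $\gamma'$ is then a point mass $\phi(t,p)$. For almost every $(t,p)$, this point is the unique maximizer of $p$ on $K'_t$. For $f\in L^1(\nu)$, put
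\[G_f(t):=\int f(\phi(t,p))\,d\alpha(p).\]
Since $t=\sigma(y)$ under $\gamma'$, this is a version of $\E[f(Y_1)\mid\sigma(Y_1)=t]$. We can now prove \eqref{eq:intro}.

\begin{theorem}[Single Index]\label{thm:main}
Let $\eta=0$ and let $\alpha$ be decisive. For every anonymous stable mechanism, $L_1^n\to\phi(\tau(X_1),P_1)$ in probability, and
\[\lim_{n\to\infty}\|g_{n,f}-G_f\circ\tau\|_{L^1(\mu)}=0\qquad\text{for every }f\in L^1(\nu).\]
\end{theorem}
\begin{proof}
Write $\Phi:=\phi(\tau(X_1),P_1)$. By Proposition \ref{prop:sort}, under every stable coupling the triple $(x,p,y)$ has the law of $(X_1,P_1,\Phi)$. So the empirical law of $(X_i,P_i,L_i^n)$ converges almost surely to this law. By anonymity these triples are exchangeable. Taking expectations shows that $(X_1,P_1,L_1^n)$ converges in law to $(X_1,P_1,\Phi)$, and also that $L_1^n\sim\nu$ for every $n$.

Let $f$ and $F$ be bounded and continuous on $\R^d$ and $\R^d\times\C$, respectively. By the triangle inequality and convergence in law,
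\[\limsup_{n\to\infty}\E|f(L_1^n)-f(\Phi)|\le2\,\E|f(\Phi)-F(X_1,P_1)|.\]
Such functions $F$ are dense in $L^1(m)$, so $\E|f(L_1^n)-f(\Phi)|\to0$. Taking $f$ to be the arctangent of each coordinate gives convergence in probability. Because $L_1^n$ and $\Phi$ both have law $\nu$, the $L^1$ convergence extends by density to all $f\in L^1(\nu)$. Finally, condition on $X_1$, and note that $\E[f(\Phi)\mid X_1]=G_f(\tau(X_1))$.
\end{proof}

The theorem identifies the limiting tasks exactly. For any integrable $G$ on $[0,1]$, the target $f=G\circ\sigma$ gives the limit $G\circ\tau$. In the Gaussian example, the indicator of the unit disc gives that same indicator as its limit. So the continuity of finite-market tasks need not be uniform in $n$. The structure that survives is their common dependence on $\tau$.

A uniform form of non-satiation gives a polynomial rate, however rich the family of preference functions may be.

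\begin{theorem}[Rate]\label{thm:rate}
Let $\eta=0$, and let $\mu$ and $\nu$ be supported in $[0,1]^d$ with densities at most $B$. Let $0<c\le1$. Suppose that almost every preference function $q$, on either side, is $1$-Lipschitz, and that for each $x\in[0,1]^d$ some $e\in\mathcal E$ satisfies $q(x+re)\ge q(x)+cr$ for all $0\le r\le c$. Then
\[\E\Big[\max_{\pi\in\mathcal S_n}D(\pi)\Big]\le 34\,d^{3/2}Bc^{-2}\,n^{-1/(2d+2)}.\]
\end{theorem}

See Appendix \ref{app:rate} for the proof, which carries out the test introductions within the cells of a grid.

\section{Applications}\label{sec:apps}

\textbf{Linear Preferences and Curvature Flow. }Suppose that preferences have the form $x\mapsto\langle q,x\rangle$ with $|q|=1$, and let $d\ge2$. We call $\mu$ \textit{admissible} if it is supported on a compact convex body $\Omega$, where it has a positive density $\rho$ with $\log\rho$ Lipschitz. Let $\Lambda$ be the Lipschitz constant and $R$ the diameter of $\Omega$.

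\begin{proposition}\label{prop:linear}
Let $\mu$ be admissible, and let $\beta$ be any law on the sphere.
\begin{enumerate}
\item[(a)] For $t<1$, $K_t=\{x\in\Omega\mid\langle q,x\rangle\le h(t,q)\text{ for all }q\in\supp\beta\}$ is a convex body. The map $t\mapsto K_t$ is Hausdorff continuous on $[0,1]$.
\item[(b)] The index $\tau$ is $(d+\Lambda R)/\delta$-Lipschitz on the points of $\Omega$ at distance at least $\delta$ from $\partial\Omega$.
\item[(c)] Let $\beta$ have a continuous positive density $b$. Let $(C_t)_{0\le t<1}$ be a smooth family of convex bodies with positive Gauss curvature $\kappa$ and outer normal $\mathrm n$. If $C_0=\Omega$ and the boundary moves inward with speed $b(\mathrm n)\kappa/\rho$, then $K_t=C_t$.
\end{enumerate}
\end{proposition}

See Appendix \ref{app:linear} for the proof. Part (c) is the computation of \citet{bk}. For uniform features and uniform directions, it describes the flow that \citet{firey} proposed for the wear of stones. If $\Omega$ is smooth and positively curved, this flow stays smooth and positively curved until it shrinks to a point \citep{tso,gh}, which happens at time $1$ in our normalization. Its rescaled shape converges to a ball \citep{gh,andrews,guanni,bcd}. Thus the least sought-after men in such a market occupy a nearly round region, whatever the shape of $\Omega$. In the plane, the strata of a stable matching are the curves of the curve shortening flow.

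In the linear model we can strengthen Theorem \ref{thm:main} to the uniform norm used in universal approximation.

\begin{theorem}\label{thm:uniform}
Let $\eta=0$, let preferences be linear, let $\mu$ and $\nu$ be admissible, and let $\alpha$ have a density on the sphere. For every continuous $f$, the function $G_f$ is continuous. For every stable mechanism, $g_{n,f}\to G_f\circ\tau$ uniformly on compact subsets of the open, full-measure set $\inte\Omega\setminus K_1$.
\end{theorem}

See Appendix \ref{app:uniform} for the proof.

\begin{corollary}[Shared Representation]
Under these hypotheses, fix a stable mechanism, a compact $J\subset\inte\Omega\setminus K_1$, and $\epsilon>0$. There are a ReLU network $N:\R^d\to\R$ and integers $w,n_0$ with the following property. For every $1$-Lipschitz $f$, some network $H_f:\R\to\R$ with one hidden layer of width $w$ satisfies
\[\sup_{n\ge n_0}\ \sup_{x\in J}\,|g_{n,f}(x)-H_f(N(x))|\le\epsilon .\]
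\end{corollary}
\begin{proof}
The map $f\mapsto g_{n,f}$ is linear, preserves constants, and contracts the uniform norm. Modulo constants, the $1$-Lipschitz functions on $\supp\nu$ form a compact set. It therefore suffices to treat finitely many $f$. For these, take $H_f$ to be a fine piecewise linear interpolant of $G_f$. Since $\tau$ is continuous on $J$, it is a uniform limit of ReLU networks there \citep{pinkus}. Choose $N$ close to $\tau$, and choose $n_0$ by Theorem \ref{thm:uniform}.
\end{proof}

\textbf{Idiosyncratic Shocks. }Return to general preferences, and add pair-specific shocks, so that utilities become $P_i(Y_j)+\xi_{ij}$ and $Q_j(X_i)+\xi'_{ij}$. The random graph argument of \citet{lee} lets us extend his assortativity result, in its additive form, from a common value to heterogeneous preferences.

\begin{corollary}
Theorems \ref{thm:sort} and \ref{thm:main} remain true if the shocks are i.i.d., bounded above, and independent of the types.
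\end{corollary}
\begin{proof}
We need only show that limits of stable matchings are still stable couplings. Normalize the essential supremum of the shocks to $0$, and fix $\epsilon>0$. A given pair has both shocks above $-\epsilon$ with some probability $a>0$. The chance that some sets of at least $\epsilon n$ men and $\epsilon n$ women contain no such pair is at most $4^n(1-a)^{\epsilon^2n^2}$. By Borel--Cantelli, almost surely this happens only finitely often for each rational $\epsilon$.

Suppose that a limit is not stable. For some rational $\epsilon$ and infinitely many $n$, there are then $\epsilon n$ men and $\epsilon n$ women such that, in every pair among them, both would gain more than $\epsilon$ in shock-free utility. Their present shocks are at most $0$. A pair with both shocks above $-\epsilon$ therefore blocks, a contradiction.
\end{proof}

\textbf{Top Trading Cycles. }In the exchange model of \citet{ss}, agent $i$ owns a good with features $X_i$ and has a preference function $Q_i$. Each remaining agent points to the owner of their favorite remaining good. One cycle trades and leaves, and the process repeats. This algorithm underlies the kidney exchange design of \citet{rsu}. With random endowments, its allocation has the same law as that of random serial dictatorship \citep{as}. We identify how the outcome depends on the endowment, which is what a learner must predict. Let $L^n_i=X_{\pi(i)}$ be the features of the good that $i$ receives.

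\begin{theorem}\label{thm:ttc}
Let the types $(X_i,Q_i)$ be i.i.d.\ with law $\mu\otimes\beta$, where $(\mu,\beta)$ is regular. Under top trading cycles, $\frac1n\sum_i(\tau(X_i)-\tau(L_i^n))^2\to0$ almost surely. If $\beta$ is decisive, the conclusions of Theorem \ref{thm:main} hold with $(\nu,\alpha,P_1)$ replaced by $(\mu,\beta,Q_1)$.
\end{theorem}
\begin{proof}
List the cycles in the order in which they leave, and list each cycle consecutively along its pointers. Let $nt_i$ be the position of agent $i$. Then $\sum_i|t_{\pi(i)}-t_i|\le2$. Moreover, $t_i<t_j$ implies $Q_i(L_i^n)\ge Q_i(L_j^n)$, since the good that $j$ receives was still available to $i$.

Let $(t,q,x,y)$ be distributed as a limit point of the empirical law of $(t_i,Q_i,X_i,L_i^n)$. Then $t$ is uniform, $(x,q)\sim\mu\otimes\beta$, and $(t,y)$ has the same law as $(t,x)$. The law of $(t,q,y)$ has every property of a serial coupling except possibly the independence of $t$ and $q$. Define its index $\tilde\tau$ as before. The proof that time equals index in Proposition \ref{prop:serial}(b) did not use independence, so $t=\tilde\tau(y)$ almost surely. By equality in law, $t=\tilde\tau(x)$ as well, and hence $t$ is independent of $q$.

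The law of $(t,q,y)$ is therefore a serial coupling, and $\tilde\tau=\tau$ by Lemma \ref{lem:compare}. Thus $\tau(y)=\tau(x)$, and $y$ maximizes $q$ on $K_{\tau(x)}$. These are the only properties of the limit used in Theorems \ref{thm:sort} and \ref{thm:main}. Since top trading cycles is anonymous, both proofs apply.
\end{proof}

\section{Conclusion}

We have shown that a large market turns heterogeneous, non-satiated preferences into a single ranking of each side, provided that preferences are independent of one's own features. The ranking is computed by serial dictatorship, and it governs both stable matching and top trading cycles. Match data concentrate on the set $\{\tau(x)=\sigma(y)\}$, and all derived tasks share a one-dimensional representation. In these markets, the low-dimensional structure that learning theory often assumes is a consequence of the mechanism.

Three questions remain. First, we do not expect the exponent in Theorem \ref{thm:rate} to be sharp, and the true scale of the fluctuations is open. Second, Theorem \ref{thm:sort} controls weak dependence between features and preferences, but does not identify the limit when that dependence is strong. Third, the circle example, written in terms of angles, shows that sorting can fail for smooth preferences with ideal points. A general limit law for such markets would need a different description.

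\small
\normalsize

\appendix

\section{Proof of Theorem \ref{thm:rate}}\label{app:rate}

\begin{proof}
Let $k=\lfloor n^{1/(2d+2)}\rfloor$ and $\delta=\sqrt d/k$. We first need a quantitative form of Lemma \ref{lem:rare}. Let
\[Z'_t:=\bigcup_{e\in\mathcal E}\{y\in K'_t\mid y+re\notin K'_t\text{ for all }\delta/c<r\le c\}.\]
This defines a Borel set of pairs $(t,y)$. For a fixed $e$, two points of the corresponding set on a line parallel to $e$ are at distance at most $\delta/c$ or more than $c$. A unit interval is covered by at most $2/c$ intervals of length $c$, so
\[\nu(Z'_t)\le\epsilon:=4dB\delta/c^2 .\]
If $y\in K'_t\setminus Z'_t$, the hypothesis on preferences gives $h'(t,p)>p(y)+\delta$. Define $Z_t$ in the same way from $K_t$.

Using $P_i$ and fresh randomness, draw $(t_i,Y_i^*)$ so that $(t_i,P_i,Y_i^*)\sim\gamma'$. Similarly, draw $(s_j,X_j^*)$ so that $(s_j,Q_j,X_j^*)\sim\gamma$. Each $t_i$ and each $s_j$ is uniform and independent of the market. Give man $i$ the location $(X_i,Y_i^*)$ and the weight $2-\tau(X_i)-t_i$. Give woman $j$ the location $(X_j^*,Y_j)$ and the weight $2-s_j-\sigma(Y_j)$. The $2n$ locations are i.i.d.\ with law $\mu\otimes\nu$. An agent at $(x,y)$ has weight $2-\tau(x)-\sigma(y)$, which lies in $[0,2]$ and has mean $1$.

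Let $\pi$ maximize $D$ over $\mathcal S_n$, chosen as a function of the market alone. Call man $i$ \textit{eager} if $t_i<\sigma(Y_{\pi(i)})$ and $Y_{\pi(i)}\notin Z'_{t_i}$. Define eager women symmetrically, and let $W$ be the total weight of all eager agents.

We first bound $\E W$ from below. Without the conditions involving $Z'_t$ and $Z_t$, conditioning on the market and applying \eqref{eq:identity} would give exactly $n\,\E D(\pi)+n$. Since $\pi$ is a bijection, the expected number of men with $Y_{\pi(i)}\in Z'_{t_i}$ is
\[\E\sum_j\int_0^1\one\{Y_j\in Z'_t\}\,dt\le n\epsilon.\]
The same holds for women. Hence $\E W\ge n\,\E D(\pi)+n-4n\epsilon$.

For the upper bound, divide $[0,1]^{2d}$ into $k^{2d}$ cubes of side $1/k$. An eager man has $P_i(Y_i^*)>P_i(Y_{\pi(i)})+\delta$. He therefore prefers to his partner every woman $j$ located in his cube, because $|Y_j-Y_i^*|\le\delta$. The symmetric statement holds for an eager woman. By stability, no cube contains both an eager man and an eager woman.

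Let $W_A$ and $W'_A$ be the total weights of all men and all women in the cube $A$, and let $p_A=(\mu\otimes\nu)(A)$. These two variables are i.i.d., with variance at most $4np_A$. Thus
\[\E W\le\sum_A\E\max(W_A,W'_A)=n+\frac12\sum_A\E|W_A-W'_A|\le n+\sum_A\sqrt{2np_A}\le n+\sqrt{2n}\,k^d .\]
Combining the two bounds gives
\[\E D(\pi)\le\frac{16\,d^{3/2}B}{c^2k}+\frac{\sqrt2\,k^d}{\sqrt n}.\]
The result follows from $\frac12n^{1/(2d+2)}\le k\le n^{1/(2d+2)}$ and $B\ge1$.
\end{proof}

\section{Proof of Proposition \ref{prop:linear}}\label{app:linear}

\begin{proof}
(a) By Proposition \ref{prop:serial}, $\gamma$-almost surely $h(s,q)>q(x)=h(t,q)$ for all $s<t$. Hence $h(\cdot,q)$ is strictly decreasing for $\beta$-almost every $q$. Fix $t<1$, and let $\hat K_t$ be the set described in the statement. It is compact and convex, and it contains $K_t$, which has measure $1-t>0$. For $\gamma$-almost every $(s,q,x)$ with $s=\tau(x)<t$, we have $\langle q,x\rangle=h(s,q)>h(t,q)$, so $x\notin\hat K_t$. Therefore $\mu(\hat K_t\setminus K_t)=0$. As $\rho>0$ and $K_t$ is closed, $K_t$ contains the interior of $\hat K_t$, and hence all of $\hat K_t$.

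Left continuity follows from $K_t=\bigcap_{s<t}K_s$ and compactness. For $t<1$, the closure of $\bigcup_{s>t}K_s$ is a closed subset of the convex body $K_t$ with the same measure, so it equals $K_t$. This gives right continuity.

(b) Fix $z\in\Omega$ and $0<\lambda<1$, and let $A(x)=z+\lambda(x-z)$. This map sends $\Omega$ into itself and moves each point by at most $(1-\lambda)R$. The image $\mu_1$ of $\mu$ under $A$ therefore satisfies $\theta\mu_1\le\mu$, where
\[\theta=\lambda^de^{-\Lambda R(1-\lambda)}\ge1-(d+\Lambda R)(1-\lambda).\]
The map $A$ preserves every linear ranking, so the index of $(\mu_1,\beta)$ is $\tau\circ A^{-1}$. Lemma \ref{lem:compare} gives
\[\tau(A(x))\ge\theta\tau(x)\ge\tau(x)-(d+\Lambda R)(1-\lambda).\]
Now let $x$ be at distance at least $\delta$ from $\partial\Omega$, and let $0<|x'-x|<\delta$. Take $1-\lambda=|x'-x|/\delta$ and $z=x+\delta(x'-x)/|x'-x|$. Then $A(x)=x'$, so $\tau(x)-\tau(x')\le(d+\Lambda R)|x-x'|/\delta$. This bound is trivial when $|x-x'|\ge\delta$. Exchanging $x$ and $x'$ completes the proof of (b).

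(c) Let $x(t,q)$ be the point of $\partial C_t$ with outer normal $q$. The bodies shrink strictly, so this map is injective. Its Jacobian is the normal speed divided by $\kappa$, namely $b(q)/\rho(x)$. It therefore sends $U[0,1]\otimes\beta$ to the restriction of $\mu$ to its image, and both measures have mass $1$. The bodies are nested, and $x(t,q)$ maximizes $q$ on $C_t$. So the law of $(t,q,x(t,q))$ is a serial coupling. By Lemma \ref{lem:compare} and Proposition \ref{prop:serial}(b), $\tau(x(t,q))=t$ almost everywhere. The convex bodies $K_t$ and $C_t$ thus differ by a null set, and are equal.
\end{proof}

\section{Proof of Theorem \ref{thm:uniform}}\label{app:uniform}

\begin{proof}
For every $t\in[0,1]$, the set $K'_t$ is compact and nonempty, and $\alpha$-almost every $p$ has a unique maximizer on it. We take this maximizer as $\phi(t,p)$. If $t_k\to t$, Proposition \ref{prop:linear}(a) gives $\phi(t_k,p)\to\phi(t,p)$ for almost every $p$. So $G_f$ is continuous, and $G_f\circ\tau$ is continuous on $\inte\Omega$ by Proposition \ref{prop:linear}(b).

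It now suffices to prove that $g_{n,f}(x_n)\to G_f(\tau(x))$ whenever $x_n\to x\in\inte\Omega\setminus K_1$. Replace $X_1$ by $x_n$ in the $n$th market, and fix a realization in which the empirical type laws converge. From any subsequence, extract a further one along which the empirical law of the couples converges to a stable coupling $\Gamma$, and the couple containing man $1$ converges to some $(x,p,y,q)$. Here $p=P_1$. We claim that
\begin{equation}\label{eq:floor}
\tau(x)<1\implies\langle p,y\rangle\ge h'(\tau(x),p),\qquad
\sigma(y)<1\implies\langle q,x\rangle\ge h(\sigma(y),q).
\end{equation}

Suppose that the first implication fails. By Hausdorff continuity, $\langle p,y\rangle<h'(t,p)$ for some $t\in(\tau(x),1)$. Since $K'_t$ is a convex body, the set
\[U=\{y'\in K'_t\mid\langle p,y'\rangle>\langle p,y\rangle\}\]
has positive $\nu$-measure. Since $x\in\Omega\setminus K_t$, Proposition \ref{prop:linear}(a) shows that the open set
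\[V=\{q'\mid\langle q',x\rangle>h(t,q')\}\]
has positive $\beta$-measure. As $\eta=0$, women with types in $U\times V$ have positive mass. By Proposition \ref{prop:sort}, their partners under $\Gamma$ almost surely have features in $K_t$. Hence $\supp\Gamma$ contains a couple $(x',p',y',q')$ with $\langle p,y'\rangle>\langle p,y\rangle$ and $\langle q',x\rangle>\langle q',x'\rangle$. This couple is a limit of matched couples, so man $1$ belongs to a blocking pair for large $n$, a contradiction. The argument did not use that $x$ is interior, so the second implication follows by symmetry.

If $\sigma(y)<\tau(x)$, then continuity of $\tau$ at $x$ puts $x$ in the interior of $K_{\sigma(y)}$. This contradicts the second implication in \eqref{eq:floor}. Therefore $y\in K'_{\tau(x)}$, and the first implication shows that $y$ maximizes $p$ there. It follows that $L_1^n\to\phi(\tau(x),P_1)$ almost surely. Dominated convergence gives $g_{n,f}(x_n)\to G_f(\tau(x))$.
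\end{proof}

\end{document}
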